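\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Li}{Li}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\widehat d}

\begin{document}

\title{The Limit Law of the Jackknifed Log-periodogram Estimator:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Nadarajah, Martin and Poskitt asserts that an optimally weighted jackknife of the log-periodogram regression (LPR) estimator is consistent and asymptotically normal, with the variance $\pi^2/24$ of the unadjusted estimator. We show that the theorem is false as stated, already for Gaussian white noise, and we prove a corrected version. For linear processes with independent, identically distributed innovations having four moments, consistency, the rate of convergence and asymptotic normality all survive. The variance, which we compute for non-overlapping and moving-block sub-samples, is strictly larger than claimed. The proof is self-contained and also yields the central limit theorem for the LPR estimator itself. It needs no method of moments, no tapering, pooling or trimming, and no smoothness of the innovation distribution.

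\medskip
\noindent\emph{Keywords}: Long memory; jackknife; log-periodogram regression; Lindeberg principle; Poincar\'e inequality.

\noindent\emph{MSC2010 subject classifications}: Primary 62M10, 62M15; Secondary 60F05, 62G09.
\end{abstract}

\section{Introduction}

Persistent series in hydrology, economics and finance are commonly modelled by a stationary process $\{Y_t\}$ with spectral density
\begin{equation}\label{f}
f(\lambda)=|2\sin(\lambda/2)|^{-2d}f^*(\lambda),\qquad |\lambda|\le\pi,\quad |d|<1/2,
\end{equation}
where $d$ measures memory and $f^*$ describes the short run. The log-periodogram regression (LPR) estimator of Geweke and Porter-Hudak (1983) estimates $d$ from the $N$ lowest Fourier frequencies, without a model for $f^*$. For Gaussian data, Robinson (1995) and Hurvich, Deo and Brodsky (1998) established asymptotic normality at rate $\sqrt N$, with variance
\[
\sigma^2=\pi^2/24 .
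\]
Curvature of $f^*$ biases the estimator. The corrections of Andrews and Guggenberger (2003) and Guggenberger and Sun (2006) remove the leading bias at the price of a larger variance.

Nadarajah, Martin and Poskitt (2021), hereafter NMP, combine the full-sample estimator with $m$ sub-sample estimators, following Chambers (2013) and Chen and Yu (2015). Their main result, Theorem~5, states that for fixed $m$ this jackknife is consistent and has the limit law $N(0,\sigma^2)$.\footnote{Statement and equation numbers attributed to NMP refer to the arXiv text.}

\emph{That statement is false, so no proof of it at full strength is possible.} Proposition~\ref{counter} refutes it in a few lines. Two steps in its published derivation fail. The full-sample weight does not tend to one, contrary to NMP's equation (A.9). The full-sample and sub-sample estimators are not asymptotically independent, contrary to their Theorem~4.

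We prove instead the theorem with the correct variance. Two qualifications apply. First, we take the innovations to be independent. NMP ask only for strict stationarity, under which even consistency can fail (Proposition~\ref{mixture}). Second, for moving blocks we treat bounded weights only. In other respects our assumptions are implied by theirs.

We know of no earlier correct limit theorem for this jackknife. Among related results, Reisen, Moulines, Soulier and Franco (2007) average periodograms over non-overlapping blocks of Gaussian data. For non-Gaussian data, the approach of Chen and Hannan (1980), Velasco (2000), Fa\"y and Soulier (2001), Fa\"y, Moulines and Soulier (2002) and Fa\"y (2008) rests on Edgeworth expansions for the joint density of discrete Fourier transforms (DFTs). It handles the logarithm by assuming a smooth innovation distribution. Under long memory, Velasco's limit law and Fa\"y's risk bound also use a taper.

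Our argument splits the logarithm into a smooth part and a part that is small in $L^2(\mathbb R^2)$, in the spirit of Fa\"y and Soulier. The smooth part is reduced to white noise by Lindeberg replacement and the Gaussian Poincar\'e inequality. The small part needs only a second-moment bound, which follows from Plancherel's theorem once a negligible noise has been added. The individual devices are known and are credited where they are used. No limit theorem for periodograms, and no result of NMP, is assumed.

Section~2 introduces the LPR estimator and the assumptions. Section~3 defines the jackknife and gives the counterexamples. Section~4 states the limit theory, Section~5 evaluates it in one design, and Section~6 concludes. Proofs are in Appendix~A, and Appendix~B evaluates the limiting covariances. We write $\to^P$ and $\to^D$ for convergence in probability and in distribution, and $\imath=\sqrt{-1}$.

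\section{Log-periodogram regression estimation}

Fix $\alpha\in(0,1)$ and an integer $m\ge2$, and let $n=ml\to\infty$. For $i=0,\dots,m$, sample $i$ consists of $Y_{s_i+1},\dots,Y_{s_i+L_i}$. Sample $0$ is the full sample, with $s_0=0$ and $L_0=n$. For $i\ge1$ we take $L_i=l$, with $s_i=(i-1)l$ in the non-overlapping (NO) scheme and $s_i=i-1$ in the moving-block (MB) scheme. As in NMP, the bandwidths are $N_i=\lfloor L_i^\alpha\rfloor$. We write $N=N_0$.

For $1\le j\le N_i$ put $\omega_{ij}=2\pi j/L_i$ and
\[
D_{ij}=\frac1{\sqrt{2\pi L_i}}\sum_{t=1}^{L_i}Y_{s_i+t}e^{-\imath\omega_{ij}t}.
\]
Let $a_{ij}$ be $\log(2\sin(\omega_{ij}/2))$ minus its average over $j$, and let $S_i=\sum_ja_{ij}^2$. The LPR estimator from sample $i$ and its centring term are
\[
\dd_i=-\frac1{2S_i}\sum_ja_{ij}\log|D_{ij}|^2,\qquad
\beta_i=-\frac1{2S_i}\sum_ja_{ij}\log f^*(\omega_{ij}).
\]
If some $D_{ij}$ vanishes we set $\dd_i=0$. We shall see that the probability of this tends to zero.

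Our conditions on the process are the following.
\begin{enumerate}
\item[(C.1)] The spectral density is (\ref{f}), where $f^*$ is even, continuous and positive on $[-\pi,\pi]$, and twice continuously differentiable near zero.
\item[(C.2)] $Y_t=\mu+\sum_{s\ge0}b_s\varepsilon_{t-s}$ with $\sum b_s^2<\infty$, where the $\varepsilon_t$ are independent and identically distributed (i.i.d.), $E\varepsilon_t=0$, $E\varepsilon_t^2=1$ and $E\varepsilon_t^4<\infty$.
\end{enumerate}
Discrete innovations are allowed, and nothing is assumed about the phase of the transfer function.

\begin{theorem}\label{lpr}
Under (C.1) and (C.2), for each $i$,
\begin{equation}\label{bias}
\sqrt{N_i}\,(\dd_i-d-\beta_i)\to^DN(0,\sigma^2),\qquad
\beta_i=\Big(-\frac{2\pi^2}9\frac{f^{*\prime\prime}(0)}{f^*(0)}+o(1)\Big)\frac{N_i^2}{L_i^2}.
\end{equation}
In particular $\dd_i\to^Pd$, and $\sqrt N\beta_i\to0$ if $\alpha<4/5$.
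\end{theorem}

\section{The jackknife log-periodogram regression estimator}

\subsection{Definition of the estimator}

A jackknife estimator has the form
\begin{equation}\label{jack}
\dd_J=w_0\dd_0-\sum_{i=1}^mw_i\dd_i,\qquad w_0-\sum_{i=1}^mw_i=1.
\end{equation}
The optimal estimator $\dd_J^{\,Opt}$ of NMP minimizes the variance subject to the further constraint
\begin{equation}\label{constraint}
\frac{N^2}{n^2}\,w_0=m^2\frac{N_1^2}{l^2}\sum_{i=1}^mw_i .
\end{equation}
The two constraints determine $w_0$, whatever covariances are used in the minimization. Since
\[
\frac{N/n}{N_1/l}\to q:=m^{\alpha-1}\in(0,1),
\]
they give
\begin{equation}\label{wstar}
w_0\to w^*:=\frac1{1-q^2/m^2}>1 .
\end{equation}

\subsection{Two counterexamples}

Both processes below satisfy Assumptions (A.1)--(A.4) of NMP, with $d=0$.

\begin{proposition}\label{counter}
Let $\{Y_t\}$ be Gaussian white noise with $f\equiv1$, let $\alpha<4/5$, and use $m=2$ non-overlapping sub-samples. Then $\sqrt N\,\dd_J^{\,Opt}$ does not converge in distribution to $N(0,\sigma^2)$.
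\end{proposition}

\begin{proposition}\label{mixture}
There is a strictly stationary process with $f\equiv1$ and all moments finite for which no estimator (\ref{jack}) with bounded deterministic weights is consistent. This includes $\dd_J^{\,Opt}$ with $m=2$ non-overlapping sub-samples.
\end{proposition}

A correct theorem must therefore change the variance, and must assume more than strict stationarity of the innovations.

\section{Asymptotic results}

\subsection{Stochastic properties of the log-periodograms}

Write $\nu=(i,j)$, and let $Z_\nu=D_\nu/\sqrt{f(\omega_\nu)}$. We compare $Z=(Z_\nu)$ with the family
\begin{equation}\label{W}
W_\nu=L_i^{-1/2}\sum_{t=1}^{L_i}\chi_{s_i+t}\,e^{-\imath\omega_\nu t},
\end{equation}
where the $\chi_t$ are independent standard complex normal variables. Within one sample the $W_\nu$ are again independent and standard complex normal.

\begin{proposition}\label{inv}
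Assume (C.1) and (C.2). Let the real numbers $c_\nu$, which depend on $n$, satisfy
\[
\sum_\nu c_\nu=0,\qquad\sum_\nu c_\nu^2=O(1),\qquad c_*:=\max_\nu|c_\nu|=O(N^{-1/2}\log n),
\]
and put $T(z)=\sum_\nu c_\nu\log|z_\nu|^2$. With probability tending to one, no $Z_\nu$ vanishes. If $\Var T(W)\to v$, then $T(Z)\to^DN(0,v)$. If moreover $\{Y_t\}$ is Gaussian, then $\Var T(Z)\to v$.
\end{proposition}

This leaves only a white-noise calculation. With $\Li_2(x)=\sum_{p\ge1}x^p/p^2$, define
\[
\kappa_m=\frac6{\pi^2}\sum_{h\in\mathbb Z}\Li_2(r_h),\qquad r_0=\frac1m,\qquad r_h=\frac{m\sin^2(\pi h/m)}{\pi^2h^2}\quad(h\ne0).
\]
Parseval's identity for the indicator of $[0,1/m]$ gives $\sum_hr_h=1$. Since $x<\Li_2(x)<\pi^2x/6$ on $(0,1)$, we have $6/\pi^2<\kappa_m<1$.

\subsection{Asymptotic properties of the jackknife estimator}

The next two theorems replace Theorems 4 and 5 of NMP.

\begin{theorem}\label{joint}
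Under (C.1) and (C.2), $\sqrt N(\dd_i-d-\beta_i)_{i=0}^m\to^DN(0,\sigma^2\Sigma)$, where for distinct $i,i'\ge1$
\[
\Sigma_{00}=1,\qquad\Sigma_{0i}=q\kappa_m,\qquad\Sigma_{ii}=mq,\qquad
\Sigma_{ii'}=\begin{cases}0&\text{(NO)},\\ mq&\text{(MB)}.\end{cases}
\]
For Gaussian data the covariance matrices also converge to $\sigma^2\Sigma$.
\end{theorem}

\begin{theorem}\label{main}
Assume (C.1) and (C.2), and let $\dd_J$ be given by (\ref{jack}), with weights that may depend on the data.
\begin{enumerate}
\item[(i)] If the weights are bounded in probability, then $\dd_J\to^Pd$.
\item[(ii)] If $\alpha<4/5$ and $(w_0,w_1,\dots,w_m)\to^P(w,u_1,\dots,u_m)$, a constant vector, then
\[
\sqrt N(\dd_J-d)\to^DN\big(0,\sigma^2\{V(w)+\Delta\}\big),
\]
where
\begin{equation}\label{V}
V(w)=1+(1-q)(w^2-1)+2q(1-\kappa_m)w(w-1),
\end{equation}
and $\Delta=mq\sum_i\{u_i-(w-1)/m\}^2$ for NO, while $\Delta=(m-1)q(w-1)^2$ for MB.
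\end{enumerate}
\end{theorem}

Note that $\Delta\ge0$, and that $V(w)>1$ whenever $w>1$.

\begin{corollary}\label{opt}
Assume (C.1) and (C.2), and let the weights be deterministic and satisfy (\ref{jack}) and (\ref{constraint}).
\begin{enumerate}
\item[(i)] In the NO scheme, let the weights minimize the variance computed from a matrix $\Omega_n$ with $N\Omega_n\to\sigma^2\Sigma$. Then $\dd_J^{\,Opt}\to^Pd$ and, for $\alpha<4/5$,
\[
\sqrt N(\dd_J^{\,Opt}-d)\to^DN\big(0,\sigma^2V(w^*)\big),\qquad V(w^*)>1 .
\]
\item[(ii)] Let $\alpha<4/5$. No choice of weights in the NO scheme, and no bounded choice in the MB scheme, gives $\sqrt N(\dd_J-d)\to^DN(0,\sigma^2)$.
\end{enumerate}
\end{corollary}

\begin{remark}
For Gaussian data, Theorem~\ref{joint} shows that $\Omega_n$ may be the exact covariance matrix of the $\dd_i$. Its diagonal may also be replaced by $\sigma^2/N_i$, as NMP do. For any process satisfying (C.1) and (C.2) one may take $\Omega_n=\sigma^2\Sigma/N$. This gives equal sub-sample weights, which involve no unknown parameter.
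\end{remark}

\begin{remark}
Constraint (\ref{constraint}) does not remove the leading bias. If $f^{*\prime\prime}(0)\ne0$, then (\ref{bias}) gives $\beta_i/\beta_0\to q^{-2}$ for $i\ge1$. The jackknife therefore retains the fraction $w-(w-1)q^{-2}$ of $\beta_0$. At $w=w^*$ this fraction is $(1-m^{-2})w^*>3/4$. The factor $m^2$ in (\ref{constraint}) should be absent, because a sub-sample has the same spectral density as the full sample. Without that factor, $w=(1-q^2)^{-1}$ and the fraction is zero.
\end{remark}

\section{Numerical illustration}

Take $m=2$ and $\alpha=0.65$, one of the designs of NMP, with equal sub-sample weights. Then $q\approx0.7846$ and $\kappa_2\approx0.6719$. The table evaluates the limits above, relative to the unadjusted estimator. No simulation is involved.

\begin{center}
\begin{tabular}{lcccc}
\hline\hline
Weights & $w$ & Leading bias & Variance (NO) & Variance (MB)\\ \hline
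Unadjusted LPR & 1 & 1 & 1 & 1\\
Constraint (\ref{constraint}) & 1.18 & 0.89 & 1.20 & 1.22\\
Leading bias removed & 2.60 & 0 & 4.39 & 6.40\\ \hline\hline
\end{tabular}
\end{center}

\section{Discussion}

With a fixed number of sub-samples, the jackknife keeps the rate and the asymptotic normality of the LPR estimator. By (\ref{V}), every limiting reduction of the leading bias increases the variance. For non-overlapping sub-samples, optimizing the weights gains nothing to first order over equal weights.

Two questions are not settled here. Proposition~\ref{mixture} leaves room for conditions between strict stationarity and independence, such as martingale difference innovations. Also, $\Sigma$ is singular for moving blocks, and we have not shown that the exact finite-sample optimal weights stay bounded in that scheme.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

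Andrews, D.W.K. and Guggenberger, P. (2003). A bias-reduced log-periodogram regression estimator for the long-memory parameter. \emph{Econometrica} 71, 675--712.

Bhattacharya, R.N. and Rao, R.R. (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.

Bobkov, S.G., G\"otze, F. and Houdr\'e, C. (2001). On Gaussian and Bernoulli covariance representations. \emph{Bernoulli} 7, 439--451.

Chambers, M.J. (2013). Jackknife estimation of stationary autoregressive models. \emph{J. Econometrics} 172, 142--157.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. \emph{Ann. Probab.} 34, 2061--2076.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 1--40.

Chen, Y. and Yu, J. (2015). Optimal jackknife for unit root models. \emph{Statist. Probab. Lett.} 99, 135--142.

Chen, Z.-G. and Hannan, E.J. (1980). The distribution of periodogram ordinates. \emph{J. Time Ser. Anal.} 1, 73--82.

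Fa\"y, G. (2008). Moment bounds for non-linear functionals of the periodogram. arXiv:0807.5096.

Fa\"y, G., Moulines, E. and Soulier, P. (2002). Nonlinear functionals of the periodogram. \emph{J. Time Ser. Anal.} 23, 523--553.

Fa\"y, G. and Soulier, P. (2001). The periodogram of an i.i.d. sequence. \emph{Stochastic Process. Appl.} 92, 315--343.

Geweke, J. and Porter-Hudak, S. (1983). The estimation and application of long memory time series models. \emph{J. Time Ser. Anal.} 4, 221--238.

Guggenberger, P. and Sun, Y. (2006). Bias-reduced log-periodogram and Whittle estimation of the long-memory parameter without variance inflation. \emph{Econometric Theory} 22, 863--912.

Hurvich, C.M., Deo, R. and Brodsky, J. (1998). The mean squared error of Geweke and Porter-Hudak's estimator of the memory parameter of a long-memory time series. \emph{J. Time Ser. Anal.} 19, 19--46.

Kibble, W.F. (1941). A two-variate gamma type distribution. \emph{Sankhy\=a} 5, 137--150.

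Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields} 169, 257--352.

Nadarajah, K., Martin, G.M. and Poskitt, D.S. (2021). Optimal bias correction of the log-periodogram estimator of the fractional parameter: a jackknife approach. \emph{J. Statist. Plann. Inference} 211, 41--79. arXiv:1903.07780.

Reisen, V.A., Moulines, E., Soulier, P. and Franco, G. (2007). Log-average periodogram estimator of the memory parameter. arXiv:0712.0814.

Robinson, P.M. (1995). Log-periodogram regression of time series with long range dependence. \emph{Ann. Statist.} 23, 1048--1072.

Velasco, C. (2000). Non-Gaussian log-periodogram regression. \emph{Econometric Theory} 16, 44--79.

\endgroup

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A: Proofs of Theorems and Lemmas}

We begin with the first counterexample, which does not depend on the limit theory.

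\begin{proof}[Proof of Proposition \ref{counter}]
Time reversal preserves the law of the data, fixes $\dd_0$, and exchanges the independent variables $\dd_1$ and $\dd_2$. The minimization is thus symmetric and strictly convex in $(w_1,w_2)$, so $w_1=w_2=(w_0-1)/2$.

Within each sample the $|D_{ij}|^2$ are i.i.d. exponential. Hence $\dd_i$ is a weighted sum of centred i.i.d. variables, with variance $\sigma^2/S_i$ and fourth moment $O(S_i^{-2})$. Here $S_i\sim N_i$ (Appendix~B). The triangle inequality in $L^2$ and (\ref{wstar}) give
\[
\liminf\big\{N E(\dd_J^{\,Opt})^2\big\}^{1/2}\ge\sigma\{w^*-(w^*-1)\sqrt q\}>\sigma .
\]
The fourth moments of $\sqrt N\dd_J^{\,Opt}$ are bounded, so convergence to $N(0,\sigma^2)$ would force the left side to equal $\sigma$.
\end{proof}

We now prepare for Proposition~\ref{inv}. Throughout, $n$ is large and $C$ is a constant independent of $n$ and $\nu$. We identify $\mathbb C$ with $\mathbb R^2$, and write $\|\cdot\|$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms.

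We use the Gaussian covariance identity (see Bobkov, G\"otze and Houdr\'e, 2001). If $\xi,\xi'$ are independent standard normal vectors and $H_1,H_2$ are smooth with bounded gradients, then
\begin{equation}\label{covid}
\Cov(H_1(\xi),H_2(\xi))=\int_0^1E\big[\nabla H_1(\xi)\cdot\nabla H_2(r\xi+\sqrt{1-r^2}\,\xi')\big]\,dr .
\end{equation}
By Cauchy--Schwarz this implies the Poincar\'e inequality $\Var H(\xi)\le E|\nabla H(\xi)|^2$.

\subsection*{Second-order structure}

For $u\in L^2(-\pi,\pi)$ put $\varepsilon(u)=\sum_t\varepsilon_t(2\pi)^{-1/2}\int u(\lambda)e^{-\imath t\lambda}d\lambda$. By Parseval's identity,
\begin{equation}\label{iso}
E\,\varepsilon(u)\overline{\varepsilon(v)}=\int u\bar v,\qquad E\,\varepsilon(u)\varepsilon(v)=\int u(\lambda)v(-\lambda)\,d\lambda .
\end{equation}
Let $B(\lambda)=(2\pi)^{-1/2}\sum b_se^{-\imath s\lambda}$, so that $|B|^2=f$. For $\nu=(i,j)$ let
\[
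k_\nu(\lambda)=\frac{e^{\imath\lambda s_i}}{\sqrt{2\pi L_i}}\sum_{t=1}^{L_i}e^{\imath(\lambda-\omega_\nu)t},\qquad\rho_\nu=\frac f{f(\omega_\nu)} .
\]
Then $Z_\nu=\varepsilon(Bk_\nu)/\sqrt{f(\omega_\nu)}$. We write this as $Z_\nu=\sum_tA_{\nu t}\varepsilon_t$, or $Z=A\varepsilon$. Let $\Gamma_\nu$ be the $2\times2$ covariance matrix of $Z_\nu$. With $\gamma=(1-\alpha)(1-2|d|)/4>0$, set $e_\nu=\log(2j)/j$ and $\delta_\nu=n^{-\gamma}j^{-1/2}$. Then
\[
\sum_\nu e_\nu\le C\log^2n,\qquad\delta^2:=\sum_\nu\delta_\nu^2\le Cn^{-2\gamma}\log n .
\]

\begin{lemma}\label{kernel}
Uniformly in $\nu$:
\begin{enumerate}
\item[(a)] $\int|\rho_\nu-1||k_\nu|^2+\int_{-\pi}^0|k_\nu|^2\le Ce_\nu$;
\item[(b)] $\sup_t|A_{\nu t}|\le\delta_\nu$;
\item[(c)] $\|\Gamma_\nu-I/2\|\le Ce_\nu$, and $\Gamma_\nu\ge\gamma_0I$ for a constant $\gamma_0>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the subscripts. We split the integrals in the manner of Robinson (1995, Theorem~2), using $|k(\lambda)|\le CL^{1/2}/(1+L|\lambda-\omega|)$. On $|\lambda-\omega|\le\omega/2$, (C.1) gives $|\rho-1|\le C|\lambda-\omega|/\omega$. Elsewhere $|\lambda-\omega|\ge(|\lambda|+\omega)/5$ and $\rho\le C|\lambda/\omega|^{-2d}$. As $L\omega=2\pi j$, the left side of (a) is at most
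\[
\frac C{L\omega}\Big\{\log(1+L\omega)+\int_0^\infty\frac{1+u^{-2d}}{(1+u)^2}\,du\Big\}\le Ce_\nu .
\]
The same split gives
\[
|A_{\nu t}|\le\int\sqrt\rho\,|k|\le\frac C{\sqrt L}\Big\{\log n+\int_0^{\pi/\omega}\frac{u^{-d}}{1+u}\,du\Big\}\le Cj^{-1/2}\omega^{1/2-|d|}\log n .
\]
Since $\omega\le Cn^{\alpha-1}$, we have $\omega^{1/2-|d|}\le Cn^{-2\gamma}$, and (b) follows.

The eigenvalues of $\Gamma$ are $(E|Z|^2\pm|EZ^2|)/2$. By (\ref{iso}), $E|Z|^2=\int\rho|k|^2$ and $EZ^2=\int\rho(\lambda)k(\lambda)k(-\lambda)\,d\lambda$. With $\rho$ replaced by $1$, these integrals equal $1$ and $0$. Since $\rho$ is even, (a) and Cauchy--Schwarz give the first part of (c). Also
\[
E|Z|^2-|EZ^2|\ge\frac12\int\rho(\lambda)\big(|k(\lambda)|-|k(-\lambda)|\big)^2d\lambda .
\]
On $|\lambda-\omega|\le1/L$ we have $\rho\ge1/C$, $|k(\lambda)|\ge\frac78\sqrt{L/2\pi}$ and $|k(-\lambda)|\le\frac13\sqrt{L/2\pi}$. This gives the lower bound.
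\end{proof}

Let $\zeta,\zeta'$ be independent i.i.d. $N(0,1)$ sequences, define $\zeta(u)$ and $\zeta'(u)$ in the same way as $\varepsilon(u)$, and put
\[
G_\nu=\zeta(\sqrt{\rho_\nu}\,k_\nu),\qquad W_\nu=\zeta(k_\nu1_{\lambda>0})+\zeta'(k_\nu1_{\lambda<0}).
\]
By (\ref{iso}), $G$ is Gaussian with the covariance matrix of $Z$, and $W$ has the law (\ref{W}). Since $(\sqrt\rho-1)^2\le|\rho-1|$, Lemma~\ref{kernel}(a) gives $E|G_\nu-W_\nu|^2\le Ce_\nu$.

Write $G=P\xi$ and $W=U\xi$, with $\xi$ a finite-dimensional standard normal vector. Each of the $m+1$ samples of $W$ has covariance matrix $I/2$. Hence
\begin{equation}\label{norms}
\begin{gathered}
\|U\|\le C,\qquad\|P-U\|_\HS^2=E|G-W|^2\le C\log^2n,\\
\|A\|=\|P\|\le C\log n,\qquad\|PP^\top-UU^\top\|_\HS\le C\log^2n .
\end{gathered}
\end{equation}

For $\tau\in(0,1)$, let $g(z)$ be $\log|z|^2$ multiplied by a smooth radial cutoff with values in $[0,1]$ that vanishes near $0$ and equals $1$ for $|z|\ge\tau$. Put $\psi(z)=\log|z|^2-g(z)$. Both functions are even. The derivatives of $g$ of orders one to three are bounded, and the $L^2(\mathbb R^2)$ norm $\|\psi\|_2$ tends to zero with $\tau$. Accordingly,
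\[
T=F+\Psi,\qquad F(z)=\sum_\nu c_\nu g(z_\nu),\qquad\Psi(z)=\sum_\nu c_\nu\psi(z_\nu).
\]

\subsection*{The smooth part}

\begin{lemma}\label{smooth}
For fixed $\tau$ and $\theta\in\mathbb R$,
\[
E\{F(G)-F(W)\}^2\to0,\qquad Ee^{\imath\theta F(Z)}-e^{-\theta^2\Var F(W)/2}\to0 .
\]
\end{lemma}

\begin{proof}
Constants here may depend on $\tau$ and $\theta$.

\emph{Step 1: from $Z$ to $G$.} We use Lindeberg's method (see Chatterjee, 2006), with the random interpolation used by Knowles and Yin (2017). Since $F$ is Lipschitz, it suffices to obtain a uniform bound when all but finitely many columns of $A$ are deleted. Put $\Phi(x)=\theta F(Ax)$, $u_t=\sup|\partial_t^2\Phi|$ and $v_t=\sup|\partial_t^3\Phi|$. For $p=1,2,3$ we have $|\partial_t^p\Phi|\le C\sum_\nu|c_\nu||A_{\nu t}|^p$. Moreover $|A_{\nu t}|\le\delta_\nu$, $\sum_t|A_{\nu t}|^2\le C$ and $\sum_\nu|c_\nu|\delta_\nu\le C\delta$. With Minkowski's inequality and (\ref{norms}), this gives
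\begin{equation}\label{der}
\sup_t|\partial_t\Phi|+\Big(\sum_tu_t^2\Big)^{1/2}+\sum_tv_t\le C\delta,\qquad|\nabla\Phi|\le C\log n .
\end{equation}

Let $X$ have independent coordinates, each with the law of $\varepsilon_0$ with probability $s$ and standard normal otherwise. Let $\phi_t(y)$ be $\Phi(X)$ with $X_t$ replaced by $y$. Taking $X$ independent of $\varepsilon$ and $\zeta$,
\[
\frac d{ds}Ee^{\imath\Phi(X)}=\sum_tE\big[e^{\imath\phi_t(\varepsilon_t)}-e^{\imath\phi_t(\zeta_t)}\big].
\]
Write $\phi_t(y)=\phi_t(0)+p_ty+Q$ with $p_t=\phi_t'(0)$. Then $|Q|\le u_ty^2$, $|Q-\phi_t''(0)y^2/2|\le v_t|y|^3$, and
\[
e^{\imath\phi_t(y)}=e^{\imath\phi_t(0)}\big\{e^{\imath p_ty}+\imath Q+O(|p_tyQ|+Q^2)\big\}.
\]
So $e^{\imath\phi_t(y)}$ differs from a quadratic polynomial in $y$ by at most $C(|p_t|^3+|p_t|u_t+u_t^2+v_t)(1+y^4)$. The polynomial has the same mean at $\varepsilon_t$ and at $\zeta_t$. Since $|p_t-\partial_t\Phi(X)|\le u_t|X_t|$, (\ref{der}) gives $\sum_tEp_t^2\le C\log^2n$. It also gives $|p_t|\le C\delta$. The derivative in $s$ is therefore at most $C\delta\log^2n$ in modulus. As $A\zeta$ has the law of $G$,
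\[
|Ee^{\imath\theta F(Z)}-Ee^{\imath\theta F(G)}|\le C\delta\log^2n\to0 .
\]

\emph{Step 2: from $G$ to $W$.} The function $H(\xi)=F(P\xi)-F(U\xi)$ is even, so $E\nabla H=0$. The Poincar\'e inequality may thus be applied twice, a familiar device:
\[
\Var H\le E|\nabla H|^2\le E\|\nabla^2H\|_\HS^2 .
\]
The matrix $M_z=\nabla^2F(z)$ is block diagonal, with $\|M_z\|\le Cc_*$ and $\|M_z-M_{z'}\|_\HS\le Cc_*|z-z'|$. Furthermore,
\[
\nabla^2H=(P-U)^\top M_GP+U^\top M_G(P-U)+U^\top(M_G-M_W)U .
\]
By (\ref{norms}), $\Var H\le Cc_*^2\log^4n\to0$. Since $g$ is Lipschitz, Lemma~\ref{kernel}(c) gives
\[
|Eg(G_\nu)-Eg(W_\nu)|\le C\|\Gamma_\nu^{1/2}-I/\sqrt2\|\le Ce_\nu .
\]
Hence $|EH|\le Cc_*\log^2n\to0$, which proves the first assertion.

\emph{Step 3: normality of $F(W)$.} This is the second-order Poincar\'e argument of Chatterjee (2009). The function $K(\xi)=F(U\xi)$ has mean zero because $\sum c_\nu=0$. It satisfies $|\nabla K|\le C$ and $\|\nabla^2K\|\le Cc_*$. Put
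\[
J=\int_0^1\nabla K(\xi)\cdot\nabla K(r\xi+\sqrt{1-r^2}\,\xi')\,dr .
\]
By (\ref{covid}), $EJ=\Var K$. The gradient of $J$ in $(\xi,\xi')$ is at most $Cc_*$, so $\Var J\le Cc_*^2$. For $\varphi(y)=Ee^{\imath yK}$, (\ref{covid}) also gives
\[
\varphi'(y)=-yE[Je^{\imath yK}]=-y\varphi(y)\Var K+O(|y|c_*).
\]
Integrating, $\varphi(\theta)=e^{-\theta^2\Var K/2}+O(c_*)$. The three steps together prove the second assertion.
\end{proof}

\subsection*{The singular part}

\begin{lemma}\label{singular}
With probability tending to one, no $Z_\nu$ vanishes. There is a random vector $\widetilde Z$ such that $\Psi(Z)-\Psi(\widetilde Z)\to^P0$ for each $\tau$, and
\[
E\Psi(\widetilde Z)^2+E\Psi(G)^2+E\Psi(W)^2\le C\|\psi\|_2^2,
\]
with $C$ independent of $\tau$.
\end{lemma}

\begin{proof}
\emph{Step 1: adding noise.} Let $(x_t)$ be real, with $x_*=\sup|x_t|$ and $v=\sum x_t^2<\infty$. Near zero, $\log Ee^{\imath x\varepsilon_0}=-x^2/2-\imath x^3E\varepsilon_0^3/6+O(x^4)$. For small $x_*$, the sum of these logarithms over the $x_t$ has real part $-v/2+O(x_*^2v)$ and imaginary part $O(x_*v)$. So there is an $r>0$ such that $x_*\le2r$ implies
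\begin{equation}\label{cf}
\big|Ee^{\imath\sum x_t\varepsilon_t}\big|\le e^{-v/4},\qquad
\Big|E\cos\Big(\sum x_t\varepsilon_t\Big)-e^{-v/2}\Big|\le Cx_*^2e^{-v/8}.
\end{equation}

We now use classical smoothing (see Bhattacharya and Rao, 1976). Let the $\eta_\nu\in\mathbb R^2$ be i.i.d. and independent of the data, with a real, smooth characteristic function $\vartheta$ supported in $|x|\le r$. The normalized self-convolution of a smooth even bump is such a function. All moments of $\eta_\nu$ are finite, and $|1-\vartheta(x)|\le C|x|^2$. Put
\[
\widetilde Z_\nu=Z_\nu+\delta_\nu\eta_\nu .
\]
Its characteristic function is $\vartheta(\delta_\nu x)Ee^{\imath x\cdot Z_\nu}$. Wherever the first factor is non-zero, Lemma~\ref{kernel}(b) allows us to apply (\ref{cf}) with $x_t=x\cdot A_{\nu t}$. The characteristic function is therefore at most $e^{-\gamma_0|x|^2/4}$ in modulus. Hence the $\widetilde Z_\nu$, like the $G_\nu$, have uniformly bounded densities.

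\emph{Step 2: the noise is negligible.} Choose $p\in(1,2)$ with $1-p/2<\gamma p$, so that $\sum\delta_\nu^p\to0$. Let $Q_\nu=\delta_\nu|\eta_\nu|/|\widetilde Z_\nu|$. A bounded planar density has bounded negative moments of each order below two. H\"older's inequality thus gives $EQ_\nu^p\le C\delta_\nu^p$, and
\[
\Big(\sum Q_\nu^2\Big)^{1/2}\le\Big(\sum Q_\nu^p\Big)^{1/p}\to^P0 .
\]
When $\max Q_\nu\le1/2$, no $Z_\nu$ vanishes and $|T(Z)-T(\widetilde Z)|\le4\sum|c_\nu|Q_\nu\le C(\sum Q_\nu^2)^{1/2}$. Also $E|F(Z)-F(\widetilde Z)|=O(\delta)$ for fixed $\tau$. This proves the first two assertions.

\emph{Step 3: means and covariances.} Let $R_{\nu\nu'}$ be the $2\times2$ cross-covariance matrix of $Z_\nu$ and $Z_{\nu'}$. We claim that
\begin{align}
|E\psi(\widetilde Z_\nu)-E\psi(W_\nu)|&\le C\|\psi\|_2(e_\nu+\delta_\nu^2),\label{mean}\\
|\Cov(\psi(\widetilde Z_\nu),\psi(\widetilde Z_{\nu'}))|&\le C\|\psi\|_2^2\big(\|R_{\nu\nu'}\|^2+\delta_\nu^2+\delta_{\nu'}^2\big),\label{cov}
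\end{align}
and that the same bounds hold with $G$ in place of $\widetilde Z$.

If $\|R_{\nu\nu'}\|>\gamma_0/2$, which includes the case $\nu=\nu'$, then (\ref{cov}) follows from Cauchy--Schwarz and the bounded densities. Otherwise the pair $(Z_\nu,Z_{\nu'})$ has covariance matrix at least $\gamma_0I/2$. Apply (\ref{cf}) with $x_t=x\cdot A_{\nu t}+x'\cdot A_{\nu't}$ on the support of $\vartheta(\delta_\nu x)\vartheta(\delta_{\nu'}x')$, and use the bound on $1-\vartheta$. At every $(x,x')\in\mathbb R^4$, the real parts of the characteristic functions of $(\widetilde Z_\nu,\widetilde Z_{\nu'})$ and $(G_\nu,G_{\nu'})$ then differ by at most
\[
C(\delta_\nu^2+\delta_{\nu'}^2)\,e^{-(|x|^2+|x'|^2)/C}.
\]
The mean of an even function depends only on this real part. Plancherel's theorem therefore gives
\[
|E\psi(\widetilde Z_\nu)\psi(\widetilde Z_{\nu'})-E\psi(G_\nu)\psi(G_{\nu'})|\le C\|\psi\|_2^2(\delta_\nu^2+\delta_{\nu'}^2).
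\]
The same argument for one index gives $|E\psi(\widetilde Z_\nu)-E\psi(G_\nu)|\le C\|\psi\|_2\delta_\nu^2$ for every $\nu$. It remains to prove the claims for $G$.

A centred Gaussian density is a smooth $L^2$-valued function of its covariance matrix. Its derivatives are bounded on compact sets of positive definite matrices. With Lemma~\ref{kernel}(c), this gives (\ref{mean}). Next let $h(s)$, $|s|\le1$, be the value of $E\psi(G_\nu)\psi(G_{\nu'})$ when the cross-covariance is changed to $sR_{\nu\nu'}$. Then $|h''|\le C\|\psi\|_2^2\|R_{\nu\nu'}\|^2$. Since $\psi$ is even, so is $h$, and $h'(0)=0$. The covariance equals $h(1)-h(0)$, so (\ref{cov}) follows.

\emph{Step 4: summation.} Since $\sum c_\nu=0$ and $E\psi(W_\nu)$ does not depend on $\nu$, (\ref{mean}) gives $|E\Psi(\widetilde Z)|\le C\|\psi\|_2c_*\log^2n$. Within one sample the off-diagonal blocks of $UU^\top$ vanish, so (\ref{norms}) gives $\sum_{\nu\ne\nu'}\|R_{\nu\nu'}\|^2\le C\log^4n$ there. By (\ref{cov}), the part of $\Psi(\widetilde Z)$ from that sample has variance at most
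\[
C\|\psi\|_2^2\Big(\sum c_\nu^2+c_*^2\log^4n+c_*^2N\delta^2\Big)\le C\|\psi\|_2^2 .
\]
There are $m+1$ samples, so $E\Psi(\widetilde Z)^2\le C\|\psi\|_2^2$. The same calculation applies to $G$. For $W$ the bound follows from independence within each sample.
\end{proof}

\subsection*{Proofs of the main results}

\begin{proof}[Proof of Proposition \ref{inv}]
By Lemma~\ref{singular}, the standard deviations of $F(W)$ and $T(W)$ differ by at most $C\|\psi\|_2$. Lemmas~\ref{smooth} and~\ref{singular} then give, for every $\tau$,
\[
\limsup_n\big|Ee^{\imath\theta T(Z)}-e^{-\theta^2v/2}\big|\le C|\theta|\,\|\psi\|_2,\qquad
\limsup_nE\{T(G)-T(W)\}^2\le C\|\psi\|_2^2 ,
\]
with $C$ independent of $\tau$. The value given to $T(Z)$ when some $Z_\nu$ vanishes is immaterial. Now let $\tau\to0$. The first bound gives the limit law. The second gives the last assertion, because for Gaussian data $Z$ has the law of $G$.
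\end{proof}

\begin{proof}[Proof of Theorems \ref{lpr} and \ref{joint}]
When no $Z_\nu$ vanishes, (\ref{f}) and $\sum_ja_{ij}=0$ give
\[
\dd_i-d-\beta_i=-\frac1{2S_i}\sum_ja_{ij}\log|Z_{ij}|^2 .
\]
For fixed $\theta_0,\dots,\theta_m$ take $c_{ij}=-\theta_i\sqrt Na_{ij}/(2S_i)$. Appendix~B shows that these coefficients satisfy the hypotheses of Proposition~\ref{inv}, with $v=\sigma^2\theta^\top\Sigma\theta$. The Cram\'er--Wold device gives the limit in Theorem~\ref{joint}, and polarization gives convergence of the covariances in the Gaussian case. Theorem~\ref{lpr} consists of the marginal limits, since $N/N_1\to mq$, together with the expansion of $\beta_i$ in Appendix~B.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We have $\dd_J-d=w_0(\dd_0-d)-\sum_iw_i(\dd_i-d)$, so (i) follows from Theorem~\ref{lpr}. Under (ii), $\sum_iu_i=w-1$ and $\sqrt N\beta_i\to0$. Theorem~\ref{joint} and Slutsky's lemma give a centred normal limit, with variance $\sigma^2$ times
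\[
w^2-2q\kappa_mw(w-1)+\sum_{i,i'\ge1}u_iu_{i'}\Sigma_{ii'} .
\]
The last sum is $q(w-1)^2+\Delta$ in both schemes. Rearranging gives $V(w)+\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{opt}]
(i) The constraints fix $w_0$ and $\sum_{i\ge1}w_i$. As a function of $(w_1,\dots,w_m)$, $N$ times the objective is quadratic. Its Hessian tends to a positive multiple of $I$, and its linear coefficient tends to a multiple of $(1,\dots,1)$. Hence $w_i\to(w^*-1)/m$, and Theorem~\ref{main} applies with $\Delta=0$.

(ii) Bounded weights converge along a subsequence. Along it, Theorem~\ref{main} gives a normal limit with variance at least $\sigma^2V(w^*)>\sigma^2$. For unbounded weights in the NO scheme, take a subsequence on which the norm of the weight vector diverges and its direction converges. Here $\Sigma$ is positive definite, because the Schur complement of its sub-sample block is $1-q\kappa_m^2>0$. After division by that norm, $\sqrt N(\dd_J-d)$ has a non-degenerate normal limit. The undivided sequence is therefore not tight.
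\end{proof}

\begin{proof}[Proof of Proposition \ref{mixture}]
Let $f_1(\lambda)=|2\sin(\lambda/2)|^{1/2}$ and $f_2=2-f_1>0$. Toss one fair coin, and let $\{Y_t\}$ be centred stationary Gaussian with spectral density $f_1$ or $f_2$ according to the result. Then $\{Y_t\}$ is strictly stationary, has all moments, and has $f\equiv1$. It satisfies the assumptions of NMP with $d=0$ and $\varepsilon_t=Y_t/\sqrt{2\pi}$.

Given the first outcome, the process is Gaussian fractionally integrated noise with parameter $-1/4$. By Theorem~\ref{main}(i), $\dd_J\to^P-1/4$ on this event, which has probability $1/2$. The process is time reversible, so for $m=2$ non-overlapping sub-samples the optimal weights satisfy $w_1=w_2$ and are bounded.
\end{proof}

\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\section*{Appendix B: Additional technical results}

\subsection*{The regressors and the centring terms}

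Stirling's formula and $\log(2\sin(\omega/2))=\log\omega+O(\omega^2)$ give, uniformly in $j$,
\begin{equation}\label{a}
a_{ij}=1+\log(j/N_i)+o(1).
\end{equation}
Hence $\max_j|a_{ij}|=O(\log n)$ and $S_i/N_i\to\int_0^1(1+\log u)^2du=1$. Together with $\sum_ja_{ij}=0$, this verifies the conditions on $c_\nu$. Moreover,
\[
\log f^*(\omega)=\log f^*(0)+\frac{f^{*\prime\prime}(0)}{2f^*(0)}\omega^2+o(\omega^2),\qquad\int_0^1u^2(1+\log u)\,du=\frac29 ,
\]
which gives the expansion of $\beta_i$ in (\ref{bias}). These are the computations of Hurvich, Deo and Brodsky (1998).

\subsection*{Evaluation of the covariance terms}

Let $\ell_p$ be the Laguerre polynomials, which form an orthonormal basis for the unit exponential law. Put $r=|EW_\nu\overline{W_{\nu'}}|^2$. The classical expansion of the bivariate exponential law (Kibble, 1941) states that $E\ell_p(|W_\nu|^2)\ell_{p'}(|W_{\nu'}|^2)$ equals $r^p$ if $p=p'$ and zero otherwise. Since $\int_0^\infty\ell_p(x)e^{-x}\log x\,dx=-1/p$ for $p\ge1$,
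\[
\Cov(\log|W_\nu|^2,\log|W_{\nu'}|^2)=\Li_2(r).
\]
Put $T_i=-\sqrt N(2S_i)^{-1}\sum_ja_{ij}\log|W_{ij}|^2$. We show that $\Cov(T_i,T_{i'})\to\sigma^2\Sigma_{ii'}$.

\emph{One sample.} As $\Li_2(1)=\pi^2/6$, we have $\Var T_i=\sigma^2N/S_i\to\sigma^2\Sigma_{ii}$.

\emph{Two sub-samples.} In the NO scheme they are independent. In the MB scheme they share all but at most $m$ of their $l$ terms. By (\ref{W}), $r\ge(1-m/l)^2$ at equal frequencies and $r\le(m/l)^2$ at distinct ones. Therefore $\Cov(T_i,T_{i'})=(1+o(1))\Var T_1+O(N/l^2)\to\sigma^2mq$.

\emph{The full sample and a sub-sample.} For $\nu=(0,j)$, $\nu'=(i,k)$ and $h=j-mk$, (\ref{W}) gives
\[
r=r_{h,n}:=\frac1{nl}\Big|\sum_{t=1}^le^{2\pi\imath ht/n}\Big|^2 .
\]
For fixed $h$, $r_{h,n}\to r_h$. Only values $|h|\le n/2$ occur, and for these $r_{h,n}\le C/(1+h^2)$. Setting $a_{0j}=0$ outside $1\le j\le N$,
\[
\Cov(T_0,T_i)=\frac N{4S_0}\sum_{|h|\le n/2}\Li_2(r_{h,n})\,\frac1{S_i}\sum_{k=1}^{N_i}a_{0,mk+h}\,a_{ik}.
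\]
By Cauchy--Schwarz the inner average is at most $(S_0/S_i)^{1/2}\le C$ in modulus, uniformly in $h$. For fixed $h$, (\ref{a}) and $N/(mN_i)\to q$ show that it tends to
\[
\int_0^q\{1+\log(u/q)\}(1+\log u)\,du=q .
\]
Dominated convergence gives $\Cov(T_0,T_i)\to\frac q4\sum_h\Li_2(r_h)=\sigma^2q\kappa_m$, as required.

\end{document}
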